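# Model Predictive Control with Dithered Infeasible References: Stability in the Mean for Incrementally Stabilizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Model Predictive Control (MPC) is given an infeasible reference, its natural target is the optimal feasible approximation of that reference. With nonlinear dynamics or nonconvex constraints this target need not exist. We show that such failures are exceptional for systems that are incrementally stabilizable within compact, viable constraints. After arbitrarily small independent uniform noise is added to any bounded reference, the optimal feasible reference exists almost surely and is the same for all uniformly Lipschitz terminal costs. MPC with terminal conditions built on it converges to it in the mean. MPC without a terminal constraint approaches it in the mean as time and the horizon $N$ grow. Under a smoothness condition the residual mean error is $O(e^{-\kappa\sqrt N})$, and a polylogarithmically growing horizon gives almost sure convergence. Neither convexity nor dissipativity is assumed.

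## I. Introduction

References supplied to a tracking controller often violate the plant dynamics. For MPC, unreachable set points were analyzed in [2]. Batkovic, Ali, Falcone and Zanon [1] treat time-varying references for linear time-varying systems. They define an *optimal feasible reference* as the limit of finite-horizon optimal trajectories. They then obtain asymptotic stability for an *ideal* MPC, whose terminal conditions use this limit, and Input-to-State Stability (ISS) for a *practical* MPC, whose terminal conditions do not.

For nonlinear systems, [1] suggests assuming strict dissipativity or second-order sufficient conditions. Dissipativity also underlies the results on unreachable and time-varying operation in [3], [4]. Second-order conditions, with a constraint qualification, give local exponential decay of sensitivity [5] and regret bounds for MPC [6]. These hypotheses concern the unknown optimal trajectory, and they can fail. In Section IV even the defining limit does not exist.

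We ask whether such references are typical or exceptional. To make this precise, we fix an arbitrary bounded reference and add an independent uniform dither of arbitrarily small amplitude $\sigma$ to each sample. The system is assumed to be incrementally stabilizable within compact, viable, possibly nonconvex constraints.

We make two contributions. First, the optimal feasible reference exists almost surely, and both stability results of [1] have counterparts in the mean. The practical one is for MPC without a terminal constraint. Second, we obtain rates under a smoothness condition that allows finite input sets, and obstacles for fully actuated robots whose speed and torque limits do not bind. After a transient, the error of practical MPC is exponentially small in $N$ at any fixed confidence level, and $O(e^{-\kappa\sqrt N})$ in the mean. These estimates are global. Our constant is $\kappa=e^{-C/\sigma}$, while an example shows that horizons of order $\sigma^{-2}$ can be necessary. We do not close this gap.

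Several ideas have precedents outside MPC. Turnpike properties are Baire generic when the entire cost function may be perturbed [7], whereas we perturb only the reference. Weak random fields are known to destroy phase coexistence in low dimensions [8], [9], and the scale $\sigma^{-2}$ is that of [8]. The closest results concern minimizers of randomly forced Lagrangians [10]–[12], where almost sure exponential convergence is known. They treat unconstrained, fully actuated systems with stationary forcing, and exploit long periods in which the forcing is nearly zero or otherwise favorable. We borrow their idea that all minimizers must pass through narrow places. A small dither cannot cancel the nominal reference, so we construct these places differently.

Section II states the assumptions, Section III contains the results, Section IV gives the example, and Section V concludes.

## II. Preliminaries

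We study the system
$$x_{k+1}=f_k(y_k),\qquad y_k=(x_k,u_k)\in\mathcal Z_k\subset\mathbb R^d. \tag{1}$$
A *trajectory* is a sequence satisfying (1), and $\mathcal X_k$ is the projection of $\mathcal Z_k$ on the states. Given a weight $W\succ0$, we write $\langle y,y'\rangle=y^\top Wy'$, $\|y\|^2=\langle y,y\rangle$ and $\|x\|=\min_u\|(x,u)\|$. Time intervals consist of integers.

The reference is $r_k=r_k^0+w_k$. The nominal part $r^0$ is deterministic and need not satisfy (1). The $w_k$ are independent and uniform on $\{\|w\|\le\sigma\}$, with $0<\sigma\le1$. Let $q_k(y)=\|y-r_k\|^2$, $J_{a,b}(y)=\sum_{n=a}^{b-1}q_n(y_n)$, and
$$V_k^{M,p}(x)=\min\{J_{k,M}(y)+p(x_M):\ y\text{ a trajectory with }x_k=x\}. \tag{2}$$

**Assumption 1 (Compact viable constraints).** Each $\mathcal Z_k$ is nonempty and compact, $f_k$ is continuous, and $f_k(\mathcal Z_k)\subset\mathcal X_{k+1}$. All $\mathcal Z_k$ and $r^0_k$ lie in the ball of radius $D\ge1$ about the origin.

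Fix $\Lambda\ge6D$, so that $q_k$ is $\Lambda$-Lipschitz on $\mathcal Z_k$. A *terminal cost* in (2) is any $\Lambda$-Lipschitz function $p$, possibly depending on $r$. For large $\Lambda$ this includes a quadratic cost centered on any bounded terminal reference, as in [1]. At time $n$, *practical MPC* solves (2) with $k=n$, $M=n+N_n$ and some terminal cost, and applies the first input of any minimizer.

**Assumption 2 (Incremental stabilizability within the constraints).** There is $\gamma\in\mathcal K$, with $\gamma(s)\ge s$, such that for every trajectory $y$ starting at any time $k$ and every $x'\in\mathcal X_k$, some trajectory $z$ from $x'$ satisfies
$$\sum_{n\ge k}\|z_n-y_n\|\le\gamma(\|x_k-x'\|).$$

Put $\omega=\Lambda\gamma$. Applying Assumption 2 to a minimizer shows that every function (2) has *modulus* $\omega$:
$$|V_k^{M,p}(x)-V_k^{M,p}(x')|\le\omega(\|x-x'\|). \tag{3}$$

The next assumption is needed only for rates. It says that when two trajectories trade their futures, the two corrections are opposite to first order. Define
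$$e_k(y,y')=\sum_{n\ge k}\theta^{n-k}\|y_n-y'_n\|^2 .$$

**Assumption 3 (Smooth exchange).** There are $\Gamma\ge1$ and $\theta\in(0,1)$ such that, for any trajectories $y,y'$ starting at any time $k$, there are trajectories $z$ from $x'_k$ and $z'$ from $x_k$ with
$$\|z_n-y_n\|+\|z'_n-y'_n\|\le\Gamma\theta^{n-k}\|x_k-x'_k\|,\qquad n\ge k, \tag{4}$$
$$\sum_{n\ge k}\|z_n+z'_n-y_n-y'_n\|\le\Gamma e_k(y,y'). \tag{5}$$

This implies Assumption 2 with $\gamma(s)=\Gamma s/(1-\theta)$, which is then the $\gamma$ we use. Assumptions 2 and 3 involve neither the reference nor optimality.

**Proposition 1.** *Let Assumption 1 hold with $\mathcal Z_k=\{(x,\mu_k(x,v)):x\in\mathcal X_k,\ v\in\mathcal V_k\}$, where the $\mathcal V_k$ are arbitrary compact sets. Put $F_k(x,v)=f_k(x,\mu_k(x,v))$. Suppose that, uniformly in $k$:*

1. *$v$ is a Lipschitz function of $(x,\mu_k(x,v))$;*
2. *$\mu_k$ and $F_k$ extend to $\mathcal D\times\mathcal V_k$, where $\mathcal D\supset\bigcup_k\mathcal X_k$ is convex and invariant under each $F_k(\cdot,v)$, and these maps and their $x$-Jacobians are bounded and Lipschitz;*
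3. *products of $j$ consecutive Jacobians $\partial_xF$ along solutions in $\mathcal D$ are $O(\theta_0^j)$, with $0<\theta_0<1$.*

*Then Assumption 3 holds.*

*Proof.* Let $Y_n(\xi,\mathbf v)$ be the state-input pair at time $n$ generated by the sequence $\mathbf v$ from the state $\xi$ at time $k$. If $y,y'$ correspond to $\mathbf v,\mathbf v'$, take $z_n=Y_n(x'_k,\mathbf v)$ and $z'_n=Y_n(x_k,\mathbf v')$. Since $\partial_\xi Y_n=O(\theta_0^{n-k})$, (4) holds for any $\theta\in(\theta_0,1)$.

Let $m_n=\max_{k\le j\le n}\|y_j-y_j'\|$. Changing one input at a time shows that the solutions driven by $\mathbf v$ and $\mathbf v'$ from a common $\xi$ differ by $O(m_n)$ up to time $n$. Telescoping the products of Jacobians gives
$$\partial_\xi Y_n(\xi,\mathbf v)-\partial_\xi Y_n(\xi,\mathbf v')=O\big((n-k+1)\theta_0^{n-k}m_n\big).$$
Integrating from $x_k$ to $x_k'$ bounds the $n$th term of (5) by $O((n-k+1)\theta_0^{n-k}m_n^2)$. Now use $m_n^2\le\sum_{j=k}^n\|y_j-y_j'\|^2$ and sum over $n$. ∎

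**Remark 1.** With $v=u$, Proposition 1 covers smooth contracting plants with saturated or finitely many inputs. It also covers an Euler-discretized, fully actuated robot whose configuration must stay in arbitrary, uniformly bounded, compact collision-free sets. There $v$ is the configuration two steps ahead and $\partial_xF$ is constant and nilpotent. Binding speed or torque limits are not covered by this construction. Assumption 2 needs no smoothness: uniformly Lipschitz $\mu_k$ and uniformly contracting $F_k(\cdot,v)$ suffice.

## III. Optimal Feasible Reference

Assumptions 1 and 2 hold throughout this section. Fix $x_0\in\mathcal X_0$. Following [1], the optimal feasible reference is
$$y^{\mathrm r}=\lim_{M\to\infty}\ \arg\min\{J_{0,M}(y)+p_M(x_M):\ y\text{ a trajectory from }x_0\}, \tag{6}$$
if the limit exists at each time.

We first show that the dither creates time windows in which all nearly optimal trajectories come close to each other. These windows yield the limit (6) and a rotated cost, which we then use for both MPC schemes. Under Assumption 3, $C$ denotes constants depending only on $d,D,\Lambda,\Gamma,\theta$.

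The first lemma is a weighted, quantitative form of Jensen's lemma from viscosity theory [13, Lemma A.3].

**Lemma 1.** *Let $\mathcal Y$ be a deterministic, nonempty, compact set of trajectories on $[a,b)$, and let $0\le\delta_n\le\sigma/D$. With probability at least $\prod_{n=a}^{b-1}(1-D\delta_n/\sigma)^d$, every minimizer $y^*$ of $J=J_{a,b}$ on $\mathcal Y$ satisfies*
$$J(y)-J(y^*)\ge\sum_{n=a}^{b-1}\delta_n\|y_n-y^*_n\|^2\quad\text{for all }y\in\mathcal Y. \tag{7}$$

*Proof.* Condition on the $w_n$ with $\delta_n=0$, and let $w$ and all sums refer to the other indices. Up to a term independent of $y$, we have $J(y)=\phi(y)-2\sum\langle w_n,y_n\rangle$ with $\phi$ continuous and independent of $w$.

Let $G$ be the closed set of $w$ for which (7) holds for some $y^*\in\mathcal Y$. For $w\in G$, all minimizers agree wherever $\delta_n>0$, so (7) holds for each of them. Define $T(w)=v$ by $v_n=w_n-\delta_ny_n^*$. Expanding the squares shows that (7) says exactly that $y^*$ minimizes
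$$\phi(y)-\sum\delta_n\|y_n\|^2-2\sum\langle v_n,y_n\rangle. \tag{8}$$
For $w,\tilde w\in G$, adding the two optimality inequalities gives $\sum\langle v_n-\tilde v_n,y_n^*-\tilde y_n^*\rangle\ge0$. Hence
$$\sum\delta_n^{-1}\|w_n-\tilde w_n\|^2\ge\sum\delta_n^{-1}\|v_n-\tilde v_n\|^2 .$$
Thus $T$ is nonexpansive in a Euclidean norm and does not increase Lebesgue measure.

Given any $v$ with $\|v_n\|\le\sigma-D\delta_n$, take a minimizer $y^*$ of (8) and set $w_n=v_n+\delta_ny_n^*$. Then $w\in G$, $\|w_n\|\le\sigma$ and $T(w)=v$. Comparing volumes proves the claim. ∎

Call a trajectory on $[a,b)$ *$\eta$-optimal* if, for some function $p$ with modulus $\omega$, it minimizes $J_{a,b}+p(x_b)$ to within $\eta$ among the trajectories with its initial state.

For $\varepsilon\in(0,1]$, call the window $[a,b)$ *$\varepsilon$-focusing* if any two $\varepsilon^2$-optimal trajectories satisfy $\|x_n-x_n'\|\le\varepsilon$ at some $n\in[a,b)$. The two may have different initial states and different $p$. This property depends only on $w_a,\dots,w_{b-1}$.

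**Lemma 2.** *Any given interval of length $L$ contains an $\varepsilon$-focusing window, outside an event of probability at most $\pi(\varepsilon,L)$, where $\pi(\varepsilon,L)\to0$ as $L\to\infty$. Under Assumption 3,*
$$\pi(\varepsilon,L)\le2\exp\Big(-\frac{\kappa_0L}{\log(2/\varepsilon)}\Big),\qquad\kappa_0=e^{-C/\sigma}. \tag{9}$$

*Proof.* We find $\ell$ and $\chi\in(0,1/2]$ such that each window $[a,b)$ of length $\ell$ is $\varepsilon$-focusing on an event of probability at least $\chi$, determined by the dither in that window. By independence, we can then take
$$\pi(\varepsilon,L)=(1-\chi)^{\lfloor L/\ell\rfloor}\le2e^{-\chi L/\ell}.$$
Let $\mathcal Y$ consist of all trajectories on $[a,b)$, with free initial state, and let $y^*$ minimize $J=J_{a,b}$ on $\mathcal Y$.

*General case.* Let $y$ be $\varepsilon^2$-optimal. Comparing it with the trajectory from $x_a$ that follows $y^*$ as in Assumption 2 gives
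$$J(y)-J(y^*)\le C_1:=2\omega(2D)+1.$$
With probability at least $\chi=2^{-d\ell}$, (7) holds with all $\delta_n=\sigma/(2D)$. Any two $\varepsilon^2$-optimal trajectories then satisfy $\sum\|y_n-y'_n\|^2\le8DC_1/\sigma$. It suffices to take $\ell\ge8DC_1/(\sigma\varepsilon^2)$.

We now suppose Assumption 3 and obtain $\ell=O(\log(2/\varepsilon))$ with $\chi$ independent of $\varepsilon$. Trajectories are extended arbitrarily beyond $b$.

*Step 1: the cost of an exchange.* Exchanging $y,y'$ at time $k$ means continuing the past of $y$ by $z'$ and the past of $y'$ by $z$. At each time $n\ge k$, the sum of the two stage costs changes by
$$2\langle y'_n-r_n,\,z_n+z'_n-y_n-y'_n\rangle+2\langle y_n-y'_n,\,z_n-y_n\rangle+\|z_n-y_n\|^2+\|z'_n-y'_n\|^2 .$$
By (4), (5) and $\|x_k-x'_k\|^2\le e_k(y,y')$, the absolute values of these changes sum to at most $Ce_k(y,y')$.

*Step 2: two exchanges.* Let $y$ be $\varepsilon^2$-optimal, write $e_k=e_k(y,y^*)$, and take $a\le s<t<b$. Exchange $y$ and $y^*$ at $t$. By (4), the value of $e_s(\cdot,\cdot)$ on the resulting pair is at most $C(e_s+e_t)$. Exchange that pair at $s$. We obtain trajectories $z$ from $x_a$ and $z^*$ from $x_a^*$ with
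$$J(z)+J(z^*)\le J(y)+J(y^*)+C(e_s+e_t).$$
By (4), the state of $z$ at time $b$ is within $C\theta^{b-t}$ of $x_b$. Since $y$ is $\varepsilon^2$-optimal, $J(z)\ge J(y)-\varepsilon^2-C\theta^{b-t}$. Therefore
$$J(z^*)-J(y^*)\le C(e_s+e_t+\varepsilon^2+\theta^{b-t}). \tag{10}$$
Also by (4),
$$\|z_n^*-y_n\|\le\Gamma\theta^{n-s}\sqrt{e_s},\qquad s\le n<t. \tag{11}$$

*Step 3: pinned blocks.* Let $\ell=2m\ell_0$, and divide the first half of the window into $m$ blocks of length $\ell_0$. For a block $I$, put
$$\delta=\frac{(1-\theta)\sigma}{2D},\qquad\delta_n=\delta\sum_{k\in I,\ k\le n}\theta^{n-k}.$$
Call $I$ *pinned* if (7) holds with these weights. We have $\delta_n\le\sigma/(2D)$ and $\sum_n\delta_n\le\ell_0\sigma/(2D)$. Since $1-v\ge e^{-2v}$ on $[0,1/2]$, Lemma 1 shows that each block is pinned with probability at least $\chi_0=e^{-d\ell_0}$.

These events need not be independent. However, the number $\nu\le m$ of pinned blocks has mean at least $\chi_0m$, so
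$$\mathbb P(\nu\ge\chi_0m/2)\ge\chi:=\chi_0/2. \tag{12}$$

Let $I$ be pinned, and let $s$ and $t$ lie in an earlier and a later block. Then $\delta_n=0$ for $n<s$ and $\delta_n\le\theta^{n-t}$ for $n\ge t$. Using (11),
$$\delta\sum_{k\in I}e_k=\sum_{n\ge s}\delta_n\|y_n-y_n^*\|^2\le e_t+Ce_s+2\sum_{n=s}^{t-1}\delta_n\|z_n^*-y_n^*\|^2 .$$
By (7) and (10),
$$\delta\sum_{k\in I}e_k\le C_2(e_s+e_t+\zeta),\qquad\zeta=\varepsilon^2+\theta^{m\ell_0}, \tag{13}$$
where $C_2$ does not depend on $\ell_0$, $m$, $\varepsilon$ or $\sigma$. Fix $\ell_0=\lceil16C_2/\delta\rceil\le C/\sigma$.

*Step 4: contraction.* Let $y'$ be a second $\varepsilon^2$-optimal trajectory and $e'_k=e_k(y',y^*)$. Let $h_i$ be the minimum of $e_k+e_k'$ over the $i$th pinned block. Add (13) for $y$ and $y'$, choosing $s,t$ where the neighboring minima are attained. This gives
$$h_i\le\tfrac1{16}(h_{i-1}+h_{i+1}+2\zeta),\qquad1<i<\nu .$$
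The numbers $H_j=\max_{j<i\le\nu-j}h_i$ thus satisfy $H_0\le C$ and $H_{j+1}\le(H_j+\zeta)/8$. Taking $j=\lfloor(\nu-1)/2\rfloor$, we find a time $k$ with
$$\|x_k-x'_k\|^2\le2(e_k+e'_k)\le C8^{-\nu/2}+\tfrac27\zeta .$$
On the event in (12), this is at most $\varepsilon^2$ when $m=\lceil C\chi_0^{-1}\log(2/\varepsilon)\rceil$. Finally, $\chi/\ell\ge e^{-C/\sigma}/\log(2/\varepsilon)$, which gives (9). ∎

The cost in [1] is rotated with Lagrange multipliers. Without convexity we use a nonlinear storage function, as is customary in economic MPC [14]. Here it is constructed rather than assumed.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely.*

1. *There are functions $V_n$ with modulus $\omega$ such that the rotated costs*
$$\bar q_n(y)=q_n(y)+V_{n+1}(f_n(y))-V_n(x)$$
*satisfy $\min\{\bar q_n(x,u):(x,u)\in\mathcal Z_n\}=0$ for every $x\in\mathcal X_n$.*
2. *Exactly one trajectory $y^{\mathrm r}$ from $x_0$ has $\bar q_n(y_n^{\mathrm r})=0$ for all $n$. It is the limit (6) for every choice of terminal costs and minimizers.*
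3. *Every trajectory from $x_0$ satisfies*
$$\sum_{n=0}^k\bar q_n(y_n)\ge g_k\|y_k-y_k^{\mathrm r}\|^2,\qquad k\ge0, \tag{14}$$
*where the random variables $g_k$ obey $\mathbb P(g_k<\delta)\le dD\delta/\sigma$ for all $\delta>0$.*

*Proof.* Let $\Delta_n=V_n^{M,p}-V_n^{M',p'}$. By dynamic programming, for $j\le n$ the values of $\Delta_j$ lie between the minimum and maximum of $\Delta_n$.

Suppose that $[k,\min(M,M'))$ contains an $\varepsilon$-focusing window. Let $y$ attain $V_k^{M,p}(x)$ and let $y'$ attain $V_k^{M',p'}(x')$. By (3), both are $0$-optimal on the window, so $\|x_n-x'_n\|\le\varepsilon$ at some time $n$ in it. Dynamic programming gives $\Delta_k(x)\ge\Delta_n(x_n)$ and $\Delta_k(x')\le\Delta_n(x'_n)$. Since $x,x'$ are arbitrary,
$$\max\Delta_k-\min\Delta_k\le2\omega(\varepsilon). \tag{15}$$

By Lemma 2, almost surely there are focusing windows after every time and for arbitrarily small $\varepsilon$. Hence $V_n^{M,0}-V_0^{M,0}(x_0)$ is uniformly Cauchy in $M$. Its limit $V_n$ has modulus $\omega$ and satisfies the Bellman equation, which is claim 1.

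Define $\bar q_n^{M,p}$ like $\bar q_n$, with $V^{M,p}$ in place of $V$. Apply (15) with $k=n+1$ and $p'=0$, and let $M'\to\infty$. We obtain
$$|\bar q_n^{M,p}-\bar q_n|\le2\omega(\varepsilon)\quad\text{if }[n+1,M)\text{ contains an }\varepsilon\text{-focusing window}. \tag{16}$$

Next, apply Lemma 1 to the trajectories from $x_0$ on $[0,M)$, with weight $\delta\le\sigma/D$ at time $k$ and zero elsewhere. Let $g_k$ be the supremum of those $\delta$ for which (7) holds for infinitely many $M$. For each $M>k$, (7) has probability at least $1-dD\delta/\sigma$. The reverse Fatou lemma gives the stated bound on $g_k$. In particular, all $g_k$ are positive almost surely.

Fix $0<\delta<g_k$. Choose a subsequence of $M$ along which (7) holds and $y_k^*$ tends to some $\hat y$. Apply (7) to any trajectory $y$ from $x_0$, continued optimally after time $k$. Its excess cost is $\sum_{n\le k}\bar q_n^{M,0}(y_n)$, so in the limit
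$$\sum_{n\le k}\bar q_n(y_n)\ge\delta\|y_k-\hat y\|^2 .$$
A trajectory with zero rotated cost exists by claim 1, and it must equal $\hat y$ at time $k$. This proves uniqueness and, as $\delta\uparrow g_k$, (14).

Finally, minimizers in (6) have $\bar q_n^{M,p_M}(y_n)=0$. By (16), all their limit points have zero rotated cost. Compactness and uniqueness give convergence. ∎

The rotated cost need not be positive definite. The following estimate replaces that property.

**Lemma 3.** *Let $y$ be any trajectory on $[a,k]$. If $[a,k)$ contains an $\varepsilon$-focusing window and $\sum_{n=a}^k\bar q_n(y_n)\le\varepsilon^2$, then*
$$\|y_k-y_k^{\mathrm r}\|\le\rho_k(\varepsilon):=\gamma(\varepsilon)+2\sqrt{\omega(\gamma(\varepsilon))/g_k}.$$
*Moreover, $\mathbb E\rho_k(\varepsilon)\le\alpha(\varepsilon):=\gamma(\varepsilon)+4\sqrt{dD\,\omega(\gamma(\varepsilon))/\sigma}$.*

*Proof.* Along any trajectory,
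$$\sum_{n=i}^{b-1}\bar q_n(y_n)=J_{i,b}(y)+V_b(x_b)-V_i(x_i). \tag{17}$$
Thus $y$ and $y^{\mathrm r}$ are $\varepsilon^2$-optimal on the window, and $\|x_j-x_j^{\mathrm r}\|\le\varepsilon$ at some time $j$ in it. Let $z$ equal $y^{\mathrm r}$ before $j$ and then follow $y$ as in Assumption 2. Comparing (17) for $z$ and $y$ on $[j,k+1)$ gives
$$\sum_{n=0}^k\bar q_n(z_n)\le\varepsilon^2+2\omega(\varepsilon)+\omega(\gamma(\varepsilon))\le4\omega(\gamma(\varepsilon)).$$
Apply (14) to $z$ and use $\|z_k-y_k\|\le\gamma(\varepsilon)$. The last claim follows from
$$\mathbb Eg_k^{-1/2}\le\int_0^\infty\min\{1,dD/(\sigma v^2)\}\,dv=2\sqrt{dD/\sigma}.\qquad∎$$

### A. Ideal MPC and Convergence in the Mean

At time $n$, *ideal MPC* minimizes $J_{n,n+N}+p_{n+N}(x_{n+N})$ over trajectories from the current state with $x_{n+N}\in\mathcal X^{\mathrm f}_{n+N}$.

**Assumption 4 (Ideal terminal conditions).** The sets $\mathcal X_n^{\mathrm f}\subset\mathcal X_n$ are closed, and the $p_n$ are continuous and bounded uniformly in $n$. For each $x\in\mathcal X_n^{\mathrm f}$ there is $y=(x,u)\in\mathcal Z_n$ with $f_n(y)\in\mathcal X_{n+1}^{\mathrm f}$ and
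$$p_{n+1}(f_n(y))-p_n(x)\le q_n(y_n^{\mathrm r})-q_n(y).$$

This is the decrease condition of [1, Assumption 4] after cancellation of the multiplier terms. It holds, for instance, with $\mathcal X_n^{\mathrm f}=\{x_n^{\mathrm r}\}$ and $p_n=0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $N\ge1$. Suppose that, almost surely, Assumption 4 holds and ideal MPC is initially feasible. Then it remains feasible, and every closed-loop trajectory that depends measurably on $w$ satisfies $\mathbb E\|y_k-y_k^{\mathrm r}\|\to0$.*

*Proof.* Let $U_n$ be the optimal value at time $n$ minus $J_{n,n+N}(y^{\mathrm r})$. This sequence is bounded. Shifting the optimal solution and appending the input from Assumption 4 gives recursive feasibility and
$$U_{n+1}\le U_n-q_n(y_n)+q_n(y^{\mathrm r}_n).$$
Hence $J_{0,T}(y)-J_{0,T}(y^{\mathrm r})$ is bounded above in $T$. By (17) and the modulus of $V_n$, we get $\sum_n\bar q_n(y_n)<\infty$ almost surely. For $k\ge L$, Lemma 3 gives
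$$\mathbb E\|y_k-y^{\mathrm r}_k\|\le\alpha(\varepsilon)+2D\pi(\varepsilon,L)+2D\,\mathbb P\Big(\sum_{n\ge k-L}\bar q_n(y_n)>\varepsilon^2\Big).$$
Let $k\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. ∎

### B. Practical MPC and an ISS-Type Estimate

We turn to the scheme that does not know $y^{\mathrm r}$. For $3\le t\le k$, let $E_{k,t}$ be the supremum of $\|y_k-y_k^{\mathrm r}\|$ over all practical MPC closed loops with $N_{k-t},\dots,N_k\ge t$. The supremum covers all initial states in $\mathcal X_0$, terminal costs and choices of minimizers. The bounds below hold for measurable majorants of $E_{k,t}$.

**Theorem 3.** *Under Assumptions 1 and 2, there is a function $\beta$, independent of $r^0$ and with $\beta(t)\to0$, such that $\mathbb EE_{k,t}\le\beta(t)$. In particular, for a constant horizon $N$ and $k,N\ge3$,*
$$\mathbb E\|y_k-y_k^{\mathrm r}\|\le\beta(k)+\beta(N). \tag{18}$$
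*If Assumption 3 also holds, then, with $\kappa=e^{-C/\sigma}$:*

1. *One can take $\beta(t)=C\sigma^{-1/2}e^{-\kappa\sqrt t}$.*
2. *For each $\tau>0$ there is $c>0$ such that $\mathbb P(E_{k,t}>e^{-ct})\le\tau$ for all large $t$ and all $k\ge t$.*
3. *If $N_n\ge4\kappa^{-2}\log^2(n+2)$, then almost surely every closed loop satisfies $\sum_k\|y_k-y_k^{\mathrm r}\|<\infty$.*

*Proof.* Take $\varepsilon\in(0,1]$, an integer $1\le L\le t/3$, and $\varepsilon'\in(0,1]$ with $2(L+1)\omega(\varepsilon')\le\varepsilon^2$. Suppose that $[k-L,k)$ contains an $\varepsilon$-focusing window and that $[k+1,k-L+t)$ contains an $\varepsilon'$-focusing window.

For every $n\in[k-L,k]$, the second window lies in $[n+1,n+N_n)$. The applied pair satisfies $\bar q_n^{\,n+N_n,p}(y_n)=0$ for the terminal cost $p$ used at time $n$. Hence (16) gives $\bar q_n(y_n)\le2\omega(\varepsilon')$, and Lemma 3 applies. Therefore
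$$E_{k,t}\le\rho_k(\varepsilon)\quad\text{outside an event of probability at most }\pi(\varepsilon,L)+\pi(\varepsilon',t-L-1). \tag{19}$$
Since $E_{k,t}\le2D$ always,
$$\mathbb EE_{k,t}\le\alpha(\varepsilon)+2D\pi(\varepsilon,L)+2D\pi(\varepsilon',t-L-1).$$
Choosing $\varepsilon$, $L$, $\varepsilon'$ and $t$ in this order makes the right-hand side arbitrarily small. This defines $\beta$, and $t=\min(k,N)$ gives (18).

Under Assumption 3, $\gamma$ and $\omega$ are linear. Take $L=\lfloor t/3\rfloor$, $\varepsilon=e^{-s}$ with $s\ge\log t$, and $\varepsilon'=\varepsilon^2/(Ct)$. Then $\log(2/\varepsilon')\le Cs$. By (9), the exceptional probability in (19) is at most $4e^{-\kappa_0t/(Cs)}$, while $\alpha(\varepsilon)\le C\sigma^{-1/2}e^{-s/2}$.

The choice $s=\sqrt t$ proves claim 1. For claim 2, take $s=4ct$ with $c$ so small that the exceptional probability is at most $\tau/2$. Markov's inequality gives $\mathbb P(\rho_k(\varepsilon)>e^{-ct})\le C\sigma^{-1/2}e^{-ct}$, which is at most $\tau/2$ for large $t$.

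For claim 3, use $t_k=\lfloor4\kappa^{-2}\log^2(k/2)\rfloor$, which is at most $k/2$ for large $k$. Claim 1 gives $\mathbb EE_{k,t_k}=O(k^{-2})$, and this is summable. ∎

Estimate (18) has the form of an ISS bound. Its first term accounts for the initial state and its second for the use of a wrong terminal cost.

**Remark 2.** The dither costs little in terms of the nominal objective. The difference between the stage costs of two points of $\mathcal Z_k$ changes by at most $4D\sigma$ when $r_k$ is replaced by $r_k^0$. By (17), $y^{\mathrm r}$ minimizes every $J_{0,T}$ from $x_0$ to within $\omega(2D)$. Its long-run average cost for $r^0$ is therefore within $4D\sigma$ of the optimum.

## IV. Example

A vehicle chooses between two lanes:
$$x_{k+1}=x_k+u_k,\qquad x_k\in\{-1,1\},\qquad x_0=1,\qquad W=I .$$
Proposition 1 applies with $v=x+u$, so Assumptions 1–3 hold.

*Without dither, Theorem 1 fails.* Take $r_0=(0,-1)$, $r_k=((-1)^k/4,0)$ for $k\ge1$, and the terminal cost $2(x_M-r_M^x)^2$. The two possible inputs at time $0$ cost the same. If $s$ counts the later lane changes, the total cost is, up to a constant,
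$$4s-\tfrac12\sum_{k=1}^{M-1}(-1)^kx_k-(-1)^Mx_M .$$
For $s\ge1$ this is at least $4s-(s+1)/2-1>0$. For $s=0$ it equals $-x_1/2$ when $M$ is even and $x_1$ when $M$ is odd. The unique minimizer thus has $x_1=(-1)^M$, and the limit (6) does not exist.

With dither, the same system shows that a fixed horizon cannot give a small pathwise error, and that the horizon must grow as $\sigma$ decreases.

**Proposition 2.** *In this example let $r^0=0$ and $\sigma<1/10$. Any controller that computes $u_n$ from $r_0,\dots,r_{n+N}$ satisfies $\liminf_k\mathbb P(x_k\ne x_k^{\mathrm r})>0$. If $\sigma$ is small enough and $N\le\sigma^{-2}$, this limit inferior exceeds an absolute positive constant.*

*Proof.* Let $T=\max(N,\lceil\sigma^{-2}\rceil)$, $k>3T$, and $S_n=\sum_{j=k-3T}^{n-1}w_j^x$. A lane change costs between $3.6$ and $4.4$. Apart from lane changes, using lane $1$ instead of lane $-1$ on $[s,t)$ saves $4(S_t-S_s)$. By (17), no modification on a finite interval improves $y^{\mathrm r}$.

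Let $A$ be the event that $S$ stays within $0.05$, on $[k-3T,k+T]$, of the piecewise linear function that starts at $0$, rises by $10$ in $T$ steps, falls by $1$ in $T$ steps, and is then constant. Let $A^\pm$ be the event that $S_n-S_{k+T}$ stays within $0.05$ of the ramp from $0$ to $\pm10$ on $[k+T,k+2T]$.

On $A\cap A^\pm$, the trajectory $y^{\mathrm r}$ visits lane $1$ during $[k-3T,k-2T)$ and lane $\pm1$ during $[k+T,k+2T)$. Otherwise, switching on that whole interval would save more than two lane changes cost. Moreover, it makes no excursion to lane $-1$ on an interval $[s,t)$ with $S_t-S_s\ge-1.2$, since removing it would save at least $7.2-4.8$. Hence $x_k^{\mathrm r}=1$ on $A\cap A^+$.

On $A\cap A^-$, suppose $x_k^{\mathrm r}=1$. Then $y^{\mathrm r}$ stays in lane $1$ from before $k-2T$ until it enters lane $-1$ at some $t\in(k,k+2T)$. Entering that lane at $k-2T$ instead saves at least $4(0.8)-0.8>0$, a contradiction. Hence $x_k^{\mathrm r}=-1$.

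Both $x_k$ and $A$ depend only on the $w_n$ with $n<k+T$. The equally likely events $A^\pm$ depend only on later samples. Therefore
$$\mathbb P(x_k\ne x_k^{\mathrm r})\ge\mathbb P(A)\,\mathbb P(A^+).$$
This bound is independent of $k$, and it is positive because $10/T<\sigma$. For $T=\lceil\sigma^{-2}\rceil$ it stays bounded away from zero as $\sigma\to0$, by Donsker's theorem and the full support of Wiener measure. ∎

## V. Conclusions

For systems that are incrementally stabilizable within compact, viable constraints, almost every small dither of a bounded reference has a well-defined optimal feasible reference. Ideal MPC converges to it in the mean, and practical MPC approaches it in the mean as the horizon grows. Under the smooth exchange condition, a horizon growing like $\log^2k$ gives almost sure convergence without any knowledge of the target.

Two quantitative questions remain open. The horizon we guarantee is exponential in $1/\sigma$, whereas our lower bound is $\sigma^{-2}$. We also do not know whether the mean error $e^{-\kappa\sqrt N}$ can be improved to $e^{-\kappa N}$.
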